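# Order-optimal retrospective change-point detection and estimation in multivariate linear models with arbitrary deterministic predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model with $K$ deterministic predictors, $M$ equations and $N$ observations. The errors are Gaussian, with a known covariance whose spectrum is bounded above and below. The predictors are arbitrary, except that the compared subsamples must have non-singular Gram matrices. A method is described by its profile: for each position of a change, the energy above which every such change is detected. We find all attainable profiles up to a factor that does not depend on the predictors, on $K,M,N$, or on the error probability. They are given by an explicit spectral functional of a probability measure on the positions, and each is attained by a scan of Wald statistics. In particular, for independent standard errors the sup-Wald test is minimax by order for every design. The description extends to an unknown number of change-points. For a unique change-point, confidence sets of likelihood ratio type are optimal in the same sense, up to a further factor of order at most $\sqrt{\ln\ln(16KM)}$. This factor disappears when the error probability is at most $1/\ln(3+2KM)$.

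## 1. Introduction

The subject of this paper is the comparison of change-point methods in multivariate linear models. We first recall what is known.

Chow (1960) tested the equality of regression coefficients before and after a known date, and Quandt (1960) maximized the likelihood ratio over an unknown date. Brown, Durbin and Evans (1975) used cumulative sums of recursive residuals. Andrews (1993) obtained the limit law of the maximal Wald statistic (the sup-Wald test). Andrews and Ploberger (1994) found the tests with the best weighted average local power, and Bai and Perron (1998) treated several change-points. The standard limit laws require a fixed dimension and a Gram matrix that grows in proportion to time. Hansen (2000) showed that they change when the predictors are not stationary.

Brodsky and Darkhovsky (2011) studied the multivariate model with time-varying predictors. They proved lower bounds for the estimation error, proposed a statistic built from weighted residuals, and reported simulations in which it outperforms the Wald test. They also observed that there is almost no theory for comparing the many available methods, and that the widespread belief in their low power had not been verified. These two questions are our starting point.

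Finite-sample answers are known for special designs. For an unrestricted shift in the mean of $M$-dimensional observations, Liu, Gao and Samworth (2021) found the detection boundary $\sqrt{M\ln\ln N}+\ln\ln N$. Verzelen et al. (2023) and Pilliat, Carpentier and Verzelen (2023) obtained optimal conditions for multiple shifts in a scalar and a vector mean. In regression, Cho and Li (2025) obtained minimax results for identically distributed random predictors. Li (2026) derived limit laws and local power of Wald scans for fixed $K$, a regular design, and $M$ proportional to $N$. Fryzlewicz (2024) constructed intervals of significance that are valid for any design. For general sets of signals in Gaussian noise, Abdalla, Paouris and Vershynin (2026) and the preprint arXiv:2612.47594 relate the detection radius to the best second-moment bound over all priors.

To our knowledge, neither the detection boundary nor the efficiency of the classical tests has been determined for a general design in arbitrary dimension. The difficulty is that the Wald statistics at different dates are linked through non-commuting Gram matrices. Some directions in the space of coefficients decorrelate quickly and others slowly, so there is no single effective number of tests.

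We have three aims.

1) To prove a prior inequality that bounds the performance of every method at all positions of the change simultaneously.

2) To show that scans of Wald statistics attain this bound up to a constant factor. Thus, whatever profile a method attains, some Wald scan attains a constant multiple of it.

3) To obtain corresponding results for an unknown number of change-points and for confidence sets. For confidence sets an iterated logarithm of $KM$ is lost unless the error probability is small.

Throughout, the predictors are deterministic and the compared subsamples have non-singular Gram matrices. The lower bounds are for Gaussian errors. The upper bounds are for sub-Gaussian linear errors with known covariance. The constants depend only on the bounds for the errors and on the number of dates tested jointly.

The proofs rest on two new statements. Lemma 1 builds a least favourable prior from the spectrum of an averaged projector. Lemma 3 shows that, for any design, the regression projectors of all intervals have polynomial entropy in a suitable metric.

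Section 2 states the problem. Section 3 contains the prior inequalities and Section 4 the methods that attain them. Section 5 evaluates the bounds for several designs, and Section 6 concludes. The proofs are in the Appendix.

## 2. Problem statement and general assumptions

### 2.1. General model

We observe
$$
\mathbf Y(n)=\mathbf\Pi(n)\mathbf X(n)+\nu_n,\qquad n=1,\dots,N. \tag{1}
$$
Here $\mathbf Y(n)\in\mathbb R^M$, the vectors $\mathbf X(n)\in\mathbb R^K$ are known, and the $M\times K$ matrices $\mathbf\Pi(n)$ are unknown. A number $\tau$ is a *change-point* if $\mathbf\Pi(\tau)\ne\mathbf\Pi(\tau+1)$. We stack the observations and write $Y=f+\nu$ in $\mathbb R^{NM}$.

The symbol $*$ denotes transposition, $\|\cdot\|$ the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ the operator norm. All projectors are orthogonal. Symmetric matrices are compared as quadratic forms. We write $a\asymp b$ if $ca\le b\le Ca$ for positive constants $c,C$.

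For an interval $I=(a,b]=\{a+1,\dots,b\}$ put $A(I)=\sum_{n\in I}\mathbf X(n)\mathbf X^*(n)$. Let $\mathbf 1_I$ be the projector onto the coordinates with $n\in I$. Let $P_I$ be the projector onto the vectors that equal $\mathbf\Pi\mathbf X(n)$ on $I$, for some constant $\mathbf\Pi$, and vanish outside $I$. Its rank is at most $KM$.

A *window with $k$ splits* is a tuple $w=(t_0,\dots,t_{k+1})$, $0\le t_0<\dots<t_{k+1}\le N$, such that all matrices $A(t_{j-1},t_j]$ are non-singular. Put
$$
P_w=\sum_{j=1}^{k+1}P_{(t_{j-1},t_j]}-P_{(t_0,t_{k+1}]}. \tag{2}
$$
This is the projector onto a subspace $V_w$ of dimension
$$
D=kKM .
$$
The number $\|P_wY\|^2$ is the decrease of the residual sum of squares produced by the splits. We call it the *Wald statistic*, and we call $\|P_wf\|^2$ the *energy* in $w$. If $k=1$ and the coefficients on the two pieces are $\mathbf a$ and $\mathbf b$, the energy is
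$$
\operatorname{tr}\Big[(\mathbf a-\mathbf b)\big(A(t_0,t_1]^{-1}+A(t_1,t_2]^{-1}\big)^{-1}(\mathbf a-\mathbf b)^*\Big].
$$

Below $\mathcal W$ is any non-empty set of windows with the same $k\ge1$. The main cases are:

a) windows $(0,t,N)$, which we call *dates* and denote by $t$ (a unique change-point);

b) windows $(0,t_1,\dots,t_k,N)$ (the test of Bai and Perron);

c) all windows with one split (an unknown number of change-points).

### 2.2. General assumptions

A) *Sub-Gaussian condition.* We have $\nu=\Psi\eta$, where $\Psi$ is known and $\|\Psi\|_{\rm op}\le\kappa$. The coordinates of $\eta$ are independent, with mean $0$, variance $1$, and $\mathbf Ee^{u\eta_i}\le e^{\kappa^2u^2/2}$ for all real $u$.

B) *Gaussian condition.* The vector $\nu$ is centred Gaussian and $\operatorname{Cov}\nu\ge\mathrm{Id}$.

Both conditions allow dependence in time and between equations. Independent standard Gaussian errors satisfy both with $\kappa=1$.

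### 2.3. Profiles and the spectral functional

Fix $0<\alpha\le1/8$ and put $x=\ln(1/\alpha)$. The null hypothesis says that $\mathbf\Pi(n)$ is constant. The alternative $\mathbf H_w(\rho)$ says that $\mathbf\Pi(n)$ is constant on each of the $k+1$ pieces of $w$ and that $\|P_wf\|^2\ge\rho$.

A test, possibly randomized, *attains the profile* $\rho:\mathcal W\to(0,\infty]$ if its type 1 error is at most $\alpha$ and its type 2 error is at most $\alpha$ on every $\mathbf H_w(\rho(w))$. The value $\rho(w)=\infty$ imposes no requirement. A method can favour some positions at the expense of others, so methods must be compared through their whole profiles.

For a probability measure $\pi$ on $\mathcal W$ put
$$
R_\pi=\sum_{w}\pi(w)P_w .
$$
Let $r_1(w)\le\dots\le r_D(w)$ be the eigenvalues of $P_wR_\pi P_w$ on $V_w$. They lie in $[\pi(w),1]$. Put $L_i(w)=\max\{0,\ \ln(1/r_i(w))-2\}\in[0,\infty]$ and
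$$
\Gamma_\pi(w)=L_1(w)+\sum_{i=1}^D\sqrt{\frac{L_i(w)}{i}},\qquad
G_\pi(w)=\Gamma_\pi(w)+\sqrt{Dx}+x. \tag{3}
$$

The number $r_i(w)$ measures the share of $\pi$ carried by windows that see the $i$-th direction of $V_w$. If the spaces $V_w$ are mutually orthogonal, then all $r_i(w)=\pi(w)$, and $G_\pi$ has the order of a weighted Bonferroni threshold for centred chi-square statistics.

## 3. Preliminary results: prior inequalities

### 3.1. Detection

**Theorem 1.** *Suppose B) holds and some test attains the profile $\rho$. Then, with an absolute constant $c>0$:*

*(i) for every $\pi$ there is a window $w$ with $\pi(w)>0$ and $\rho(w)\ge cG_\pi(w)$;*

*(ii) there is a measure $\pi$ such that $\rho(w)\ge cG_\pi(w)$ for all $w\in\mathcal W$.*

The proof is in Appendix A.

### 3.2. Estimation of a unique change-point

Let $\mathcal W=\mathcal T$ be a set of dates, so that $D=KM$. Let $\mathcal M_t$ be the linear space of mean vectors that have no change-point other than $t$. Put
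$$
d(s,t)=\|P_s-P_t\|\le\sqrt{2D}.
$$

We measure the accuracy of a random set $\hat{\mathcal C}\subset\mathcal T$ by its probability of covering a false date. We say that $\hat{\mathcal C}$ is a *confidence set with resolution* $\rho(s,t)\in(0,\infty]$ if, for all $s,t\in\mathcal T$,
$$
\begin{aligned}
&\mathbf P_f\{s\in\hat{\mathcal C}\}\ge1-\alpha&&\text{for } f\in\mathcal M_s,\\
&\mathbf P_f\{s\in\hat{\mathcal C}\}\le\alpha&&\text{for } f\in\mathcal M_t\text{ with }\operatorname{dist}^2(f,\mathcal M_s)\ge\rho(s,t).
\end{aligned}
$$
If $d(s,t)=0$, then $\mathcal M_s=\mathcal M_t$ and the second requirement is empty.

**Theorem 2.** *Suppose B) holds and some confidence set has resolution $\rho$. Then for every $s\in\mathcal T$ there is a probability measure $\pi_s$ on $\mathcal T$ such that*
$$
\rho(s,t)\ge c\big(\Gamma_{\pi_s}(t)+d(s,t)\sqrt x+x\big)\qquad\text{whenever } d(s,t)>0 .
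$$
*The constant $c>0$ is absolute.*

The proof is in Appendix B.

## 4. Main results

In this section the constants depend only on $\kappa$ and $k$. We use the centred Wald statistic
$$
\mathcal Z(w)=\|P_wY\|^2-\operatorname{tr}(P_w\Psi\Psi^*). \tag{4}
$$

### 4.1. Detection

A *Wald scan* rejects the null hypothesis if $\mathcal Z(w)$ exceeds a threshold, which may depend on $w$, for at least one $w\in\mathcal W$. Thresholds that depend on the scale of a window go back at least to Dümbgen and Spokoiny (2001). Here they are computed from the design.

**Theorem 3.** *Suppose A) holds. There are constants $C_1,C_2$ such that, for every design and all $\mathcal W$, $\pi$, $\alpha$, the Wald scan with thresholds $C_1G_\pi(w)$ attains the profile $C_2G_\pi$.*

The proof is in Appendix C. Together with Theorem 1(ii), it gives the main conclusion of the paper.

**Corollary 1.** *Suppose A) and B) hold. Up to constant factors, the attainable profiles are exactly the functions that dominate $G_\pi$ for some $\pi$. If any test attains a profile $\rho$, then some Wald scan attains $C\rho$.*

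Let $\rho^*$ be the infimum of the attainable constant profiles, that is, the minimax detection boundary.

**Corollary 2.** *Suppose the errors are independent standard Gaussian. Then, for every design,*
$$
\rho^*\asymp\min_\pi\max_{w\in\mathcal W}G_\pi(w)\asymp\mathbf E\max_{w\in\mathcal W}\big|\,\|P_w\nu\|^2-D\,\big|+\sqrt{Dx}+x. \tag{5}
$$
*The ordinary sup-Wald test, with its exact critical value, attains the constant profile $C\rho^*$. Moreover, for every $\pi$,*
$$
c\min_{w:\,\pi(w)>0}G_\pi(w)\le\rho^*\le C\max_{w\in\mathcal W}G_\pi(w). \tag{6}
$$

For $k=1$ all constants in Corollary 2 are absolute. So no design allows any statistic to improve on the sup-Wald boundary by more than a fixed factor. Where this boundary is high, the cause lies in the problem and not in the test.

**Remark 1.** Theorem 3 depends on the order of time and fails for general families of subspaces. For the lines spanned by the sign vectors of $\mathbb R^n$ and the uniform $\pi$, the functional $\Gamma_\pi$ has order $\ln n$. The computation at the end of Appendix A shows that the boundary is at least of order $\sqrt n$.

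### 4.2. Estimation of a unique change-point

For each $s\in\mathcal T$ choose a probability measure $\pi_s$ on $\mathcal T$, and put
$$
H(s,t)=\Gamma_{\pi_s}(t)+d(s,t)\sqrt{x+\ln\ln(3+d(s,t))}+x,
$$
$$
\hat{\mathcal C}=\{s\in\mathcal T:\ \mathcal Z(t)-\mathcal Z(s)\le C_3H(s,t)\ \text{ for all }t\in\mathcal T\}. \tag{7}
$$
For independent standard Gaussian errors, $\mathcal Z(t)-\mathcal Z(s)$ is twice the logarithm of the likelihood ratio. Thus (7) is the likelihood ratio set (see Siegmund (1988)) with variable thresholds.

**Theorem 4.** *Suppose A) holds. There are constants $C_3,C_4$ such that, for every design and every choice of the measures $\pi_s$, the set (7) is a confidence set with resolution $C_4H$.*

The proof is in Appendix D. Comparison with Theorem 2 gives the following.

**Corollary 3.** *Suppose A) and B) hold and some confidence set has resolution $\rho$. Then a set of the form (7) has resolution $C\rho\sqrt{1+\ln\ln(3+2KM)}$. If $\alpha\le1/\ln(3+2KM)$, it has resolution $C\rho$.*

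### 4.3. Multiple change-points

Now let the change-points $\tau_1<\dots<\tau_q$ and their number $q\ge0$ be arbitrary and unknown. Put $\tau_0=0$ and $\tau_{q+1}=N$.

Let $\mathcal W$ be any set of windows with one split. The *interior* of $(t_0,t_1,t_2)$ is the set $\{t_0+1,\dots,t_2-1\}$. The window *isolates* $\tau_j$ if $\tau_{j-1}\le t_0<t_1=\tau_j<t_2\le\tau_{j+1}$.

Fix $\pi$. The method has two steps.

1. Call a window $w$ *significant* if $\mathcal Z(w)>C_1G_\pi(w)$.
2. Let $\hat{\mathcal T}$ be a smallest set of integers that meets the interior of every significant window.

Similar ways of combining local tests are used by Pilliat, Carpentier and Verzelen (2023) and Fryzlewicz (2024).

**Theorem 5.** *(i) Suppose A) holds. For each $j$ in a set $\mathcal J\subset\{1,\dots,q\}$, fix a window $w_j\in\mathcal W$ that isolates $\tau_j$ and has energy at least $C_5G_\pi(w_j)$. Then, with probability at least $1-2\alpha$:*

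- *the interior of every significant window contains a change-point, so that $|\hat{\mathcal T}|\le q$;*
- *every $w_j$ is significant, so that $\hat{\mathcal T}$ meets its interior.*

*If $\mathcal J=\{1,\dots,q\}$ and the interiors of the $w_j$ are disjoint, then on this event $|\hat{\mathcal T}|=q$. The constant $C_5$ depends only on $\kappa$.*

*(ii) Suppose B) holds. Consider any method that, with probability at least $1-\alpha$, reports nothing when $q=0$, and reports something whenever a change-point is isolated by a window $w\in\mathcal W$ of energy at least $\rho(w)$. Then $\rho\ge cG_\pi$ for some $\pi$.*

The proof is in Appendix E.

**Remark 2.** If only $\kappa$ is known, one may omit the centring in (4), which lies in $[0,\kappa^2D]$, and add $D$ to $G_\pi$ and to $H$. For bounded $D$ this changes only the constants. Random predictors that are independent of the errors are covered by conditioning.

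## 5. Examples

In this section the errors are independent standard Gaussian and $\mathcal W$ is a set of dates. Put
$$
B_t=A(t,N]^{-1}-A(0,N]^{-1}=\big(A(t,N]+A(t,N]\,A(0,t]^{-1}A(t,N]\big)^{-1}.
$$
Let $\mathbb X$ be the $N\times K$ design matrix. For $M=1$ the columns of
$$
F_t=\mathbf 1_{(t,N]}\mathbb XA(t,N]^{-1}-\mathbb XA(0,N]^{-1}
$$
span $V_t$, and $F_s^*F_t=B_{\min(s,t)}$. Hence, for any $M$, the numbers $r_i(t)$ are the eigenvalues of the $K\times K$ matrix
$$
\sum_{s\le t}\pi(s)\,B_t^{-1/2}B_sB_t^{-1/2}+\sum_{s>t}\pi(s)\,B_t^{1/2}B_s^{-1}B_t^{1/2}, \tag{8}
$$
each repeated $M$ times.

### 5.1. Regular predictors

Suppose $b^{-1}|I|\,\mathrm{Id}\le A(I)\le b|I|\,\mathrm{Id}$ for all intervals of length at least $n_0\le N/4$. The constants in this example depend on $b$.

*Detection.* Take the dates $n_0\le t\le N-n_0$ and put $u_t=\ln(t/(N-t))$. Then $B_t\asymp N^{-1}e^{u_t}\mathrm{Id}$, so by (8) all $r_i(t)\asymp\sum_s\pi(s)e^{-|u_s-u_t|}$. Let $\pi$ be uniform on a maximal set of dates whose values $u_t$ are at least $1$ apart. Then $r_i(t)\asymp1/\ln(eN/n_0)$ for all $i$ and $t$, and (6) gives
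$$
\rho^*\asymp\sqrt{KM\big(x+\ln\ln(eN/n_0)\big)}+x+\ln\ln(eN/n_0).
$$
For $\mathbf X(n)\equiv1$ this is the dense case of Liu, Gao and Samworth (2021).

*Estimation.* Take dates in $[N/4,3N/4]$ with $|t-s|\ge n_0$, and put $\Delta=\|\mathbf a-\mathbf b\|$. Then $\operatorname{dist}^2(f,\mathcal M_s)\asymp|t-s|\Delta^2$. For $s<t$ we have $B_t-B_s\asymp(t-s)N^{-2}\mathrm{Id}$, so
$$
d^2(s,t)=2M\operatorname{tr}\big[(B_t-B_s)B_t^{-1}\big]\asymp KM|t-s|/N .
$$
Let $\pi_s$ be concentrated at $s$. Then all $r_i(t)\ge c$ and $\sum_i(1-r_i(t))=d^2(s,t)/2$. So at most $d^2(s,t)$ of the $L_i(t)$ are non-zero, and $\Gamma_{\pi_s}(t)\le Cd(s,t)$. For $\alpha\le1/\ln(3+2KM)$, Theorem 4 shows that the false date $s$ is excluded with probability at least $1-\alpha$ once
$$
|t-s|\ge C\Big(\frac{x}{\Delta^2}+\frac{KMx}{N\Delta^4}\Big).
$$
By Theorem 2, no confidence set improves this order.

### 5.2. Predictors with different rates of growth

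Let $M=1$ and $N=Kn$ with $n$ divisible by $4$. Let $1\ge\lambda_1\ge\dots\ge\lambda_K\ge0$. Suppose $\mathbf X((s-1)K+i)$ is the $i$-th coordinate vector multiplied by $e^{\lambda_is/2}$. These are seasonal dummies with exponential trends. Take the dates $t=Ks$, $n/4\le s\le3n/4$.

The matrix $B_{Ks}$ is diagonal. Its $i$-th entry is $S_s/(S_n(S_n-S_s))$, where $S_s=\sum_{u\le s}e^{\lambda_iu}$. Up to absolute constants, this entry is $e^{\lambda_is}$ times a factor that does not depend on $s$. For the uniform $\pi$, (8) gives $r_i(t)\asymp1/(1+n\lambda_i)$ at every date. Hence, for $\alpha=1/8$,
$$
\rho^*\asymp\ln(e+n\lambda_1)+\sum_{i=1}^K\sqrt{\frac{\ln(e+n\lambda_i)}{i}} .
$$
The boundary ranges from $\sqrt K$ to $\sqrt{K\ln n}+\ln n$, and it depends on the whole sequence of rates. So the sum in (3) cannot be replaced by one effective number of tests.

## 6. Conclusions

The following results hold for deterministic predictors and Gaussian errors with known, well-conditioned covariance.

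1. All attainable detection profiles are described, up to constants, by the functional (3), for every design and in every dimension.

2. Wald scans form a complete class up to constants. For independent standard errors the sup-Wald test is minimax by order, and the boundary is given by (5).

3. The same description holds for an unknown number of change-points, with constants that do not depend on this number.

4. For a unique change-point, the confidence sets (7) form a complete class up to constants if $\alpha\le1/\ln(3+2KM)$, and up to an iterated logarithm of $KM$ otherwise.

The constants are not sharp. Profiles take the worst case over the direction of the change, so a method may do better against restricted changes, such as sparse ones. Lagged dependent variables among the predictors are not covered.

# Appendix. Proofs of theorems

## A. Proof of Theorem 1

Under B), $\nu$ is distributed as a standard Gaussian vector $\xi$ plus an independent Gaussian vector. So any method for the errors $\nu$ gives a randomized method for the errors $\xi$ with the same error probabilities. In Appendices A and B we therefore take $\nu=\xi$, and we denote its law by $\mathbf P_0$. We may also discard the windows with $\rho=\infty$.

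Suppose a test rejects with probability at most $\alpha$ under a law $Q'$ and at least $1-\alpha$ under a law $Q$. Then the total variation distance between them is at least $3/4$. By the Cauchy–Schwarz inequality, $1/2\le(1-\alpha)^2\le\alpha\int(dQ/dQ')^2dQ'$. Since $x\ge\ln8$, this gives
$$
\ln\int(dQ/dQ')^2\,dQ'\ge x/2. \tag{A.1}
$$

We use the second-moment method with random signs (see Ingster and Suslina (2003) and Baraud (2002)). Below, $\zeta_i$ are independent symmetric signs.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. For every $\pi$ there are random vectors $\mu_w$, defined for $\pi(w)>0$, such that:*

*(a) $\mu_w$ lies in the span of the eigenvectors of $P_wR_\pi P_w$ on $V_w$ with eigenvalues at most $e^{-2}$;*

*(b) $\|\mu_w\|^2\ge c_0\Gamma_\pi(w)$ with probability one;*

*(c) the law $\sum_w\pi(w)\,\mathrm{Law}(\mu_w+\xi)$, with $\mu_w$ independent of $\xi$, is within total variation distance $1/4$ of $\mathbf P_0$.*

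*Proof. Construction.* Fix $w$ with $\pi(w)>0$. Let $v_1,\dots,v_D$ be orthonormal eigenvectors, and put $\Lambda_i=\ln(1/r_i)<\infty$. For $j\ge1$, *level $j$* consists of the indices with $2^j\le\Lambda_i<2^{j+1}$. Let $n_j$ be its size and $S_j$ the projector onto its eigenvectors. Sums over $j$ run over the non-empty levels. Put
$$
q_j=\min\{1,\sqrt{2^j/n_j}\},\qquad\Theta=\sum_jq_jn_j .
$$

If all levels are empty, then $\Gamma_\pi(w)=0$. Otherwise $\Lambda_1\ge2$. A sum of $i^{-1/2}$ over $n$ distinct indices is at most $2\sqrt n$. The levels with $n_j<2^j$ contribute at most $\sum_j2^j\le2\Lambda_1$ to $\sum_j\sqrt{2^jn_j}$, and the other levels contribute at most $\Theta$. Hence
$$
\Gamma_\pi(w)\le\Lambda_1+3\sum_j\sqrt{2^jn_j}\le7\Lambda_1+3\Theta .
$$

Let $0<\gamma\le1/6$. Call $w$ of the *first kind* if $\Lambda_1\ge2$ and $\Lambda_1>\Theta$, and of the *second kind* otherwise. For the two kinds put, respectively,
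$$
\mu_w=\sqrt{\gamma\Lambda_1}\,\zeta_1v_1,\qquad
\mu_w=\sum_j\sqrt{\gamma q_j}\sum_{i\in\text{level }j}\zeta_iv_i .
$$
Then (a) holds, and (b) holds with $c_0=\gamma/10$.

Let $\ell_w$ be the density of $\mu_w+\xi$ with respect to $\mathbf P_0$. Primes will refer to a second window with independent signs. Then
$$
\chi(w,w'):=\mathbf E_0(\ell_w-1)(\ell_{w'}-1)=\mathbf E\exp\langle\mu_w,\mu'_{w'}\rangle-1 .
$$
We bound $\sum\pi(w)\pi(w')\chi(w,w')$ within each kind.

*First kind.* For $|u|\le1$ we have $\cosh(uy)-1\le u^2(\cosh y-1)$. For $y\ge0$ we have $e^{\gamma y}-1\le\gamma e^y$. Hence
$$
\chi(w,w')=\cosh\big(\gamma\sqrt{\Lambda_1\Lambda_1'}\,\langle v_1,v_1'\rangle\big)-1\le\gamma\,\langle v_1,v_1'\rangle^2\big(e^{\Lambda_1}+e^{\Lambda_1'}\big).
$$
Also $\sum_{w'}\pi(w')\langle v_1,v_1'\rangle^2\le\langle v_1,R_\pi v_1\rangle=e^{-\Lambda_1}$. So the double sum is at most $2\gamma$.

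*Second kind.* Here $\langle\mu_w,\mu'_{w'}\rangle=\zeta^*Q\zeta'$ for a matrix $Q$ with $\|Q\|_{\rm op}\le\gamma$. The inequality $\cosh u\le e^{u^2/2}$ allows us to replace first $\zeta$ and then $\zeta'$ by standard Gaussian vectors. This gives
$$
\mathbf E\exp(\zeta^*Q\zeta')\le\det(\mathrm{Id}-QQ^*)^{-1/2}\le\exp\|Q\|^2 .
$$

Put $y_j=\operatorname{tr}(S_jP_{w'})/n_j$ and $y_l'=\operatorname{tr}(S_l'P_w)/n_l'$. These numbers lie in $[0,1]$. The trace $\operatorname{tr}(S_jS_l')$ is at most $n_jy_j$ and at most $n_l'y_l'$. Therefore
$$
\|Q\|^2=\gamma^2\sum_{j,l}q_jq_l'\operatorname{tr}(S_jS_l')\le\gamma^2\sum_{j,l}2^{(j+l)/2}\sqrt{y_jy_l'}\le4\gamma^2(T+T'),
$$
where $T=\sum_j2^j\sqrt{y_j}$ and $T'=\sum_l2^l\sqrt{y_l'}$. The last step treats the terms $l\le j$ and $l>j$ separately.

The variables $T,T'$ are defined and non-negative for windows of either kind. So let $w,w'$ be independent with law $\pi$. Given $w$,
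$$
\mathbf Ey_j=\operatorname{tr}(S_jR_\pi)/n_j\le\exp(-2^j).
$$
Let $J$ be the largest $j$ with $y_j>16^{-j}$, and put $J=0$ if there is none. Then $T\le2^{J+1}$. By Markov's inequality, $\mathbf P\{J=j\}\le16^j\exp(-2^j)$ for $j\ge1$. Hence
$$
\mathbf Ee^{T/4}\le e^{1/2}+\sum_{j\ge1}16^j\exp(-2^{j-1})=:C_0<\infty .
$$
The same bound holds for $T'$. By the Cauchy–Schwarz and Jensen inequalities, the double sum is at most
$$
\mathbf E\exp\big(4\gamma^2(T+T')\big)-1\le C_0^{32\gamma^2}-1 .
$$

By the triangle inequality, the $L^2(\mathbf P_0)$ norm of $\sum_w\pi(w)(\ell_w-1)$ is at most $\sqrt{2\gamma}+(C_0^{32\gamma^2}-1)^{1/2}$. For a small absolute $\gamma$ this is at most $1/2$, which gives (c). ∎

The next lemma uses the fixed-point map of Nash (1951). A similar balancing of measures occurs in the theory of majorizing measures; see Borst et al. (2021).

**Lemma 2.** *Let $\Phi_w$, $w\in\mathcal W$, be continuous functions of $\pi$ with values in $[0,\infty]$. Suppose that for every $\pi$ there is $w$ with $\pi(w)>0$ and $\Phi_w(\pi)<1$. Then there is $\pi$ with $\Phi_w(\pi)<1$ for all $w$.*

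*Proof.* Replace $\Phi_w$ by $\min(\Phi_w,1)$. Put $\bar\Phi=\sum_w\pi(w)\Phi_w$, so that $\bar\Phi<1$, and put $g_w=\max(0,\Phi_w-\bar\Phi)$. By Brouwer's theorem, the map $\pi\mapsto(\pi+g)/(1+\sum_wg_w)$ has a fixed point. At this point $g_w=\pi(w)\sum_{w'}g_{w'}$ for all $w$. Some $w$ with $\pi(w)>0$ has $g_w=0$, so all $g_w$ vanish. Thus $\Phi_w\le\bar\Phi<1$ for all $w$. ∎

*Completion of the proof.* A vector $\mu\in V_w$ is a mean vector of (1) whose coefficients are constant on the pieces of $w$ and zero outside $w$. Its energy is $\|\mu\|^2$.

Suppose $\rho(w)\le c_0\Gamma_\pi(w)$ on the whole support of $\pi$. Then each $\mu_w$ of Lemma 1 belongs to $\mathbf H_w(\rho(w))$. The mixture in (c) would then be at distance at least $3/4$ from $\mathbf P_0$, which is impossible. So for every $\pi$ some $w$ in its support has $c_0\Gamma_\pi(w)<\rho(w)$. Lemma 2 with $\Phi_w=c_0\Gamma_\pi(w)/\rho(w)$ gives a measure for which this holds at every $w$.

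It remains to show that $\rho(w)\ge c(\sqrt{Dx}+x)$ for every $w$. Write $\rho=\rho(w)$ and take $\mu=\sqrt{\rho/D}\sum_{i\le D}\zeta_iv_i$ with any orthonormal basis of $V_w$. The density of $\mu+\xi$ has second moment
$$
\cosh^D(\rho/D)\le\exp\min\{\rho^2/(2D),\ \rho\}.
$$
By (A.1), $\rho\ge\max\{\sqrt{Dx},\,x/2\}$. This proves (i) and (ii). ∎

## B. Proof of Theorem 2

Fix $s$. Let $\mathcal T'$ be the set of dates with $d(s,t)>0$ and $\rho(s,t)<\infty$. We may assume that it is not empty. Consider the test that rejects when $s\notin\hat{\mathcal C}$.

*The term $\Gamma$.* For a measure $\pi$ on $\mathcal T'$ put $\bar\pi=(\delta_s+\pi)/2$, where $\delta_s$ is the unit mass at $s$. Apply Lemma 1 to $\bar\pi$. All $r_i(s)\ge1/2>e^{-2}$, so $\mu_s=0$. Hence $\sum_t\pi(t)\,\mathrm{Law}(\mu_t+\xi)$ is within distance $1/2$ of $\mathbf P_0$. By property (a),
$$
\|P_s\mu_t\|^2\le2\langle\mu_t,R_{\bar\pi}\mu_t\rangle\le2e^{-2}\|\mu_t\|^2\le\|\mu_t\|^2/2 .
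$$
The space $\mathcal M_s$ is the orthogonal sum of $V_s$ and the range of $P_{(0,N]}$, and $\mu_t$ is orthogonal to this range. So $\operatorname{dist}^2(\mu_t,\mathcal M_s)\ge c_0\Gamma_{\bar\pi}(t)/2$.

As in Appendix A, some $t$ in the support of $\pi$ must have $c_0\Gamma_{\bar\pi}(t)/2<\rho(s,t)$. Lemma 2 gives a measure $\pi$ for which this holds on all of $\mathcal T'$. We take $\pi_s=\bar\pi$.

*The other terms.* Fix $t\in\mathcal T'$, and write $d=d(s,t)$ and $\rho=\rho(s,t)$. Take $f\in V_t$ with $\operatorname{dist}^2(f,\mathcal M_s)=\rho$. Inequality (A.1), applied to the means $f$ and $P_sf$, gives $\rho\ge x/2$.

Put $\lambda=2\rho/d^2$. If $\lambda>1$, then $\rho^2\ge(d^2/2)(x/2)$ and we are done. Let $\lambda\le1$. By the singular value decomposition, there are orthonormal bases $v_i$ of $V_t$ and $v_i'$ of $V_s$ with $\langle v_i,v_j'\rangle=0$ for $i\ne j$ and $\langle v_i,v_i'\rangle=\cos\theta_i$. Then $d^2=2\sum_i\sin^2\theta_i$.

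Let $Q$ and $Q'$ be the laws of $\sqrt\lambda\sum\zeta_iv_i+\xi$ and $\sqrt\lambda\sum\zeta_iv_i'+\xi$. The first mean is at squared distance exactly $\rho$ from $\mathcal M_s$, and the second belongs to $\mathcal M_s$. The densities with respect to $\mathbf P_0$ are $\prod\ell_i$ and $\prod\ell_i'$, where
$$
\ell_i(y)=e^{-\lambda/2}\cosh(\sqrt\lambda\langle v_i,y\rangle)
$$
and $\ell_i'$ is defined likewise. The pairs $(\ell_i,\ell_i')$ are independent under $\mathbf P_0$, and $\ell_i'\ge e^{-\lambda/2}$. Hence
$$
\mathbf E_0\frac{\ell_i^2}{\ell_i'}=1+\mathbf E_0\frac{(\ell_i-\ell_i')^2}{\ell_i'}\le1+2e^{\lambda/2}\big(\cosh\lambda-\cosh(\lambda\cos\theta_i)\big)\le1+2\lambda^2\sin^2\theta_i .
$$
The last step uses $\cosh\lambda-\cosh(\lambda\cos\theta)\le\frac12\lambda\sinh\lambda\,\sin^2\theta$, which follows from the power series. By (A.1), $x/2\le\lambda^2d^2=4\rho^2/d^2$. Thus $\rho\ge d\sqrt{x/8}$. ∎

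## C. Proof of Theorem 3

For a symmetric matrix $S$ put $Z(S)=\nu^*S\nu-\mathbf E\nu^*S\nu$. Then
$$
\mathcal Z(w)=\|P_wf\|^2+2\langle P_wf,\nu\rangle+Z(P_w). \tag{C.1}
$$
Under A), for every vector $g$ and every $z>0$, each of the inequalities
$$
|\langle g,\nu\rangle|\le C\|g\|\sqrt z,\qquad|Z(S)|\le C\big(\|S\|\sqrt z+\|S\|_{\rm op}\,z\big) \tag{C.2}
$$
holds with probability at least $1-2e^{-z}$. The first is the sub-Gaussian tail bound. The second is the Hanson–Wright inequality (Rudelson and Vershynin (2013), Theorem 1.1), applied to $\Psi^*S\Psi$.

Write $R=R_\pi$, so that $0\le R\le\mathrm{Id}$ and $\operatorname{tr}R=D\ge KM$. Define the seminorm
$$
\|S\|_R=\|SR^{1/2}\| .
$$

Put $O_I=\mathbf 1_I-P_I$. This is the projector onto the vectors that vanish outside $I$ and are orthogonal to all predictors. Therefore
$$
J\subset I\quad\Longrightarrow\quad O_J\le O_I. \tag{C.3}
$$
This monotonicity is also the basis of the recursive residuals of Brown, Durbin and Evans (1975).

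**Lemma 3.** *If a collection of intervals satisfies $\|P_I-P_{I'}\|_R>\varepsilon$ for all distinct members $I,I'$, then it has at most $(1+44D/\varepsilon^2)^3$ members.*

*Proof.* We first show that
$$
\sum_{i<m}\|P_{I_{i+1}}-P_{I_i}\|_R^2\le44D \tag{C.4}
$$
for three types of sequences $I_1,\dots,I_m$.

*Disjoint intervals.* Each term equals $\operatorname{tr}(RP_{I_i})+\operatorname{tr}(RP_{I_{i+1}})$, and $\sum_iP_{I_i}\le\mathrm{Id}$. So the sum is at most $2D$.

*Nested intervals.* For $J\subset I$, the matrix $\Omega=O_I-O_J$ is a projector by (C.3), and $P_I-P_J=\mathbf 1_{I\setminus J}-\Omega$. Hence
$$
\|P_I-P_J\|_R^2\le2\operatorname{tr}(R\mathbf 1_{I\setminus J})+2\operatorname{tr}(R\Omega). \tag{C.5}
$$
Along a nested sequence both terms telescope, so the sum is at most $4D$.

*Sliding intervals.* Let $I_i=(a_i,b_i]$ with $a_1<\dots<a_m<b_1<\dots<b_m$. Pass from $I_i$ to $I_{i+1}$ in two steps. A *deletion* removes $(a_i,a_{i+1}]$, and an *addition* adjoins $(b_i,b_{i+1}]$. Each step joins two intervals $J\subset I$ and has its own projector $\Omega=O_I-O_J$.

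Put $U_-=\mathbf 1_{(0,a_m]}$ and $U_+=\mathbf 1_{(a_m,N]}$. Deletions take place in the range of $U_-$ and additions in the range of $U_+$. Consider the potential
$$
\varphi(I)=\operatorname{tr}(U_+P_I)\in[0,D].
$$
At a deletion it changes by
$$
\varphi(J)-\varphi(I)=\operatorname{tr}(U_+\Omega)\ge0 .
$$
At an addition it changes by
$$
\varphi(I)-\varphi(J)=(\operatorname{rank}P_I-\operatorname{rank}P_J)+\operatorname{tr}(U_-\Omega)\ge0 .
$$
So $\varphi$ never decreases, and the sum of $\operatorname{tr}(U_+\Omega)$ over all deletions is at most $D$.

Put $R_\pm=U_\pm RU_\pm$. Since $R_+\le U_+$, the sum of $\operatorname{tr}(R_+\Omega)$ over deletions is also at most $D$. The quantity $\operatorname{tr}(R_+O_I)$ stays in $[0,\operatorname{tr}R_+]$. It falls by $\operatorname{tr}(R_+\Omega)$ at a deletion and rises by $\operatorname{tr}(R_+\Omega)$ at an addition. Hence the sum of $\operatorname{tr}(R_+\Omega)$ over all steps is at most $2D+\operatorname{tr}R_+$.

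Reversing both time and the order of the steps gives the bound $2D+\operatorname{tr}R_-$ for $R_-$. Since $R\le2(R_-+R_+)$, the sum of $\operatorname{tr}(R\Omega)$ over all steps is at most $10D$.

The sets $I\setminus J$ of different steps are disjoint. By (C.5), the sum of $\|P_I-P_J\|_R^2$ over all steps is at most $22D$. The triangle inequality now gives (C.4).

*Counting.* Put $p=1+44D/\varepsilon^2$. By (C.4), a sequence of any of the three types taken from our collection has at most $p$ members. A finite partially ordered set whose chains have at most $p$ elements is a union of at most $p$ antichains.

For the order by inclusion, this divides the collection into at most $p$ classes without nested pairs. For the order "lies entirely to the left of", it divides each class into at most $p$ subclasses of pairwise intersecting intervals. Each subclass is a sliding sequence, so it has at most $p$ members. ∎

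The next lemma is proved by chaining with two norms (see Talagrand (2014)). Its nets depend on the spectrum of each window.

**Lemma 4.** *Let $\mathcal S\subset\mathcal W$, let $P_\circ$ be a projector, and let $\delta\ge1$ and $\beta\ge1$. Suppose that $\|P_w-P_\circ\|^2\le\delta$ on $\mathcal S$. Suppose also that, for every $0<\varepsilon\le\sqrt\delta$, the set $\{P_w:w\in\mathcal S\}$ can be divided into at most $(2\delta/\varepsilon^2)^\beta$ parts of $\|\cdot\|_R$-diameter at most $\varepsilon$. Then, for every $z\ge1$, with probability at least $1-e^{-z}$,*
$$
|Z(P_w-P_\circ)|\le C(\kappa,\beta)\big(\Gamma_\pi(w)+\sqrt{\delta z}+z\big)\qquad\text{for all }w\in\mathcal S .
$$

*Proof.* Discard the windows with $\Gamma_\pi(w)=\infty$, and put $L_i=0$ for $i>D$.

*Step 1: comparison of the two norms.* Suppose that each of $w,w'$ has at most $h$ eigenvalues $r_i$ below $p>0$. Write $P=P_w$, $P'=P_{w'}$ and $Q=P-PP'P$.

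The matrix $(P-P')^2$ commutes with $P$, and $P(P-P')^2=Q$. So $0\le Q\le(P-P')^2$. Also $Q\le P$. Therefore
$$
\|P-P'\|_R^2\ge\operatorname{tr}(RQ)=\operatorname{tr}(PRP\,Q)\ge p(\operatorname{tr}Q-h).
$$
The same holds for $Q'=P'-P'PP'$, and $\operatorname{tr}Q+\operatorname{tr}Q'=\|P-P'\|^2$. Thus
$$
\|P-P'\|^2\le2h+2p^{-1}\|P-P'\|_R^2. \tag{C.6}
$$

*Step 2: nets.* For $m\ge0$ put
$$
\varepsilon_m=2^{-m}\sqrt\delta,\qquad i_m=\lfloor\varepsilon_m^2\rfloor+1,\qquad l_m(w)=\lceil L_{i_m}(w)\rceil+2 .
$$
The integers $l_m(w)$ do not decrease in $m$. The window $w$ has at most $\varepsilon_m^2$ eigenvalues below $e^{-l_m(w)}$.

For each $m\ge0$ and each integer $l\ge2$, use the assumed division with $\varepsilon=\varepsilon_me^{-l/2}$. It has at most $(2\cdot4^me^l)^\beta$ parts. From each part choose one window with $l_m=l$, if there is any.

Let $P_w^{(m)}$ be the projector chosen for the pair $(m,l_m(w))$ from the part that contains $P_w$. Put $P_w^{(-1)}=P_\circ$ and $\varepsilon_{-1}=2\sqrt\delta$. By (C.6),
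$$
\|P_w-P_w^{(m)}\|\le2\varepsilon_m\qquad(m\ge-1).
$$
Since $\mathcal S$ is finite, $P_w^{(m)}=P_w$ for large $m$.

Let $\mathcal N_n$ consist of $P_\circ$ and all projectors chosen for pairs with $m+l\le n$. Then $|\mathcal N_n|\le e^{Cn}$. The operator norm of a difference of two projectors is at most $1$. By (C.2) and a union bound, with probability at least $1-e^{-z}$,
$$
|Z(P-P')|\le C\big(\|P-P'\|\sqrt{n+z}+\min\{1,\|P-P'\|\}\,(n+z)\big) \tag{C.7}
$$
for all $n\ge2$ and all $P,P'\in\mathcal N_n$.

*Step 3: the chain.* Fix $w$ and put $y=L_1(w)+3+z$, so that $l_m+z\le y$ for all $m$. Let $m_1$ be the last $m\ge0$ with $\varepsilon_m^2\ge y$, and put $m_1=-1$ if there is none. Let $m_2$ be the first $m\ge0$ with $\varepsilon_m\le1$. Then $m_1<m_2\le2\sqrt\delta$.

We join $P_\circ$ to $P_w$ through the projectors $P_w^{(m)}$ with
$$
m=-1,0,\dots,m_1,\ m_2,\ m_2+1,\dots
$$
To the link that ends at $m$ we apply (C.7) with $n=m+l_m$.

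For $0\le m\le m_1$ the link has norm at most $6\varepsilon_m$. Here $l_m+z\le\varepsilon_m^2$ and $\varepsilon_m\ge1$. So the link contributes at most $C\varepsilon_m(m+\sqrt{L_{i_m}}+\sqrt z)$. The intervals $(\varepsilon_m^2/4,\varepsilon_m^2]$ are disjoint. Each contains at least $\varepsilon_m^2/2$ integers $i$, and for these $L_i\ge L_{i_m}$. Hence
$$
\sum_{0\le m\le m_1}\varepsilon_m\sqrt{L_{i_m}}\le2\sum_i\sqrt{L_i/i},
$$
and these links contribute at most $C(\Gamma_\pi(w)+\sqrt{\delta z})$ in total.

The link from $m_1$ to $m_2$ has norm at most $4\sqrt y+2$, because $\varepsilon_{m_1}<2\sqrt y$. It contributes at most $C(y+m_2)$.

A link that ends at $m>m_2$ has norm at most $6\cdot2^{m_2-m}$ and contributes at most $C2^{m_2-m}(m+y)$. The sum over these links is again at most $C(y+m_2)$.

Adding the three bounds proves the lemma. ∎

*Completion of the proof.* By Lemma 3, the projectors of all intervals can be divided into at most $(1+176(k+2)^2D/\varepsilon^2)^3$ parts of $\|\cdot\|_R$-diameter at most $\varepsilon/(k+2)$. Classify the windows according to the parts that contain the $k+2$ projectors in (2). This verifies the assumption of Lemma 4 with $\mathcal S=\mathcal W$, $P_\circ=0$, $\delta=D$, and $\beta$ depending only on $k$. Taking $z=x$, we get
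$$
\mathbf P\{|Z(P_w)|\le C_1G_\pi(w)\ \text{ for all }w\in\mathcal W\}\ge1-\alpha. \tag{C.8}
$$
Under the null hypothesis all $P_wf=0$. So by (C.1) the type 1 error is at most $\alpha$.

Now let $E=\|P_wf\|^2$. By (C.1) and (C.2), with probability at least $1-\alpha$,
$$
\mathcal Z(w)\ge E-C\sqrt{Ex}-C(\sqrt{Dx}+x). \tag{C.9}
$$
The right-hand side exceeds $C_1G_\pi(w)$ if $E\ge C_2G_\pi(w)$ and $C_2$ is large enough. Theorem 3 is proved. ∎

*Proof of Corollary 2.* Theorems 1 and 3 give (6) and the first relation in (5). By (C.8), the exact critical value of $\max_w\mathcal Z(w)$ is at most $C_1\min_\pi\max_wG_\pi(w)$. The claim about the sup-Wald test then follows from (C.9).

Put $\Gamma^*=\min_\pi\max_w\Gamma_\pi(w)$ and $\mathfrak m=\mathbf E\max_w|Z(P_w)|$. Integration of the bound of Lemma 4 over $z$ gives $\mathfrak m\le C(\Gamma^*+\sqrt D)$.

Conversely, by Markov's inequality the test $\max_w\mathcal Z(w)>8\mathfrak m$ has type 1 error at most $1/8$. By (C.9) it attains the constant profile $C(\mathfrak m+\sqrt D)$ for $\alpha=1/8$. Theorem 1(ii) then gives $\Gamma^*\le C(\mathfrak m+\sqrt D)$. The second relation in (5) follows. ∎

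## D. Proof of Theorem 4

*Orthogonal increments.* Let $u$ be a date and let $g\in V_u$. For $t\ge u$ we have $P_{(0,N]}g=0$ and $P_{(t,N]}g=\mathbf 1_{(t,N]}g$. Hence $g-P_tg=O_{(0,t]}g$. In the same way, $g-P_tg=O_{(t,N]}g$ for $t\le u$.

By (C.3), for dates $t,t'$ on the same side of $u$,
$$
\|P_tg-P_{t'}g\|^2=\big|\,\|g-P_{t'}g\|^2-\|g-P_tg\|^2\,\big|, \tag{D.1}
$$
and $\|g-P_tg\|$ does not decrease as $t$ moves away from $u$.

*The quadratic term.* Fix $s$, and put $\pi=\pi_s$ and $R=R_\pi$. Define
$$
\phi(u,t)=\|(P_t-P_u)P_u\|^2=D-\operatorname{tr}(P_uP_t)=\phi(t,u),\qquad h_u(t)=\operatorname{sign}(t-u)\,\phi(u,t).
$$
We claim that, for $t<t'$ and every $u$,
$$
\tfrac12\|(P_t-P_{t'})P_u\|^2\le h_u(t')-h_u(t)\le d^2(t,t'). \tag{D.2}
$$
If $u\le t$ or $u\ge t'$, sum (D.1) over an orthonormal basis of $V_u$. This shows that the middle term equals $\|(P_t-P_{t'})P_u\|^2$. If $t<u<t'$, the middle term is $\phi(u,t)+\phi(u,t')$. Then the left inequality is the triangle inequality. The right one holds because, by monotonicity, both summands are at most $\phi(t,t')=d^2(t,t')/2$.

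Put $h=\sum_u\pi(u)h_u$. Averaging (D.2) gives
$$
\tfrac12\|P_t-P_{t'}\|_R^2\le h(t')-h(t)\le d^2(t,t').
$$

For an integer $j\ge0$ let $\mathcal S_j=\{t:d(s,t)\le2^j\}$ and $\delta=4^j$. The oscillation of $h$ on $\mathcal S_j$ is at most $4\delta$. Divide the range of $h$ into intervals of length $\varepsilon^2/2$. This divides $\mathcal S_j$ into at most $1+8\delta/\varepsilon^2\le(2\delta/\varepsilon^2)^4$ parts of $\|\cdot\|_R$-diameter at most $\varepsilon$.

Apply Lemma 4 to each $\mathcal S_j$ with $P_\circ=P_s$ and $z=x+1+2\ln(j+2)$. The probabilities of failure sum to at most $\alpha/2$. For a given $t$ use the smallest $j$ with $t\in\mathcal S_j$, and write $d=d(s,t)$. Then $2^j\le1+2d$ and $z\le C(x+\ln\ln(3+d))\le C(x+d)$. So, with probability at least $1-\alpha/2$,
$$
|Z(P_t-P_s)|\le CH(s,t)\qquad\text{for all }t\in\mathcal T. \tag{D.3}
$$

*Coverage.* Let $f\in\mathcal M_s$, $g=P_sf$ and $U_t=\|g-P_tg\|^2$. Since $P_tf=P_tg$,
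$$
\mathcal Z(t)-\mathcal Z(s)=-U_t+2\langle P_tg-g,\nu\rangle+Z(P_t-P_s). \tag{D.4}
$$
By (D.1), on each side of $s$ the process $\langle P_tg-g,\nu\rangle$ has sub-Gaussian increments in the metric $|U_t-U_{t'}|^{1/2}$. It vanishes at $t=s$.

We use Dudley's inequality in its tail form (Vershynin (2018), Theorem 8.1.6). It bounds the oscillation of such a process by $C$ times the sum of the entropy integral and $\sqrt z$ times the diameter, with probability at least $1-2e^{-z}$. On the set $\{t:U_t\le y\}$, both the entropy integral and the diameter are at most $C\sqrt y$.

Take $y=2^jx$ and $z=x+j+3$ for $j=0,1,\dots$, on both sides of $s$. With probability at least $1-\alpha/2$, for all $j$,
$$
|\langle P_tg-g,\nu\rangle|\le Cx\sqrt{2^j(j+4)}\qquad\text{whenever }U_t\le2^jx .
$$
For a given $t$ use the smallest such $j$. Then either $j=0$ or $U_t>2^{j-1}x$. In both cases the first two terms of (D.4) sum to at most $Cx$. Together with (D.3), this shows that $\mathbf P_f\{s\in\hat{\mathcal C}\}\ge1-\alpha$ if $C_3$ is large enough.

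*Exclusion.* Let $f\in\mathcal M_t$, $g=P_tf$ and $U=\|g-P_sg\|^2=\operatorname{dist}^2(f,\mathcal M_s)$. By (C.2), with probability at least $1-\alpha$,
$$
\mathcal Z(t)-\mathcal Z(s)=U+2\langle g-P_sg,\nu\rangle+Z(P_t-P_s)\ge U-C\sqrt{Ux}-C\big(d(s,t)\sqrt x+x\big).
$$
This exceeds $C_3H(s,t)$ if $U\ge C_4H(s,t)$ and $C_4$ is large enough. ∎

## E. Proof of Theorem 5

(i) If the interior of $w$ contains no change-point, then $P_wf=0$. On the event (C.8), no such window is significant. So the true change-points meet the interiors of all significant windows, and $|\hat{\mathcal T}|\le q$.

Put $E_j=\|P_{w_j}f\|^2$. We have $G_\pi(w_j)\ge L_1(w_j)+x$, $e^{-L_1}\le e^2r_1$ and $x\ge\ln8$. By (C.2), for large $C_5$,
$$
\mathbf P\{2|\langle P_{w_j}f,\nu\rangle|>E_j/2\}\le2e^{-E_j/C}\le2e^{-L_1(w_j)-3x}\le\alpha\,r_1(w_j)/2 .
$$
Windows $w_j$ whose indices have the same parity occupy disjoint intervals. Hence $\sum_jP_{w_j}\le2\,\mathrm{Id}$, and
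$$
\sum_jr_1(w_j)\le\frac1D\sum_j\operatorname{tr}(R_\pi P_{w_j})\le2 .
$$
So, with probability at least $1-\alpha$, we have $2|\langle P_{w_j}f,\nu\rangle|\le E_j/2$ for all $j\in\mathcal J$. On the intersection of this event with (C.8),
$$
\mathcal Z(w_j)\ge E_j/2-C_1G_\pi(w_j)>C_1G_\pi(w_j),
$$
provided that $C_5>4C_1$. If there are $q$ such windows with disjoint interiors, then $|\hat{\mathcal T}|\ge q$.

(ii) Under $\mathbf H_w(\rho(w))$, the split of $w$ is a change-point isolated by $w$. So the test that rejects whenever the method reports something attains $\rho$. It remains to apply Theorem 1(ii). ∎

## References

Abdalla, P., Paouris, G., Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

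Andrews, D. W. K., Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

Bai, J., Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Borst, S., Dadush, D., Olver, N., Sinha, M. (2021). Majorizing measures for the optimizer. *Proceedings of ITCS 2021*.

Brodsky, B., Darkhovsky, B. (2011). Retrospective change-point detection and estimation in multivariate linear models. arXiv:1110.5731.

Brown, R. L., Durbin, J., Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37, 149–192.

Cho, H., Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

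Chow, G. C. (1960). Tests of equality between sets of coefficients in two linear regressions. *Econometrica* 28, 591–605.

Dümbgen, L., Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119, 1633–1646.

Hansen, B. E. (2000). Testing for structural change in conditional models. *J. Econometrics* 97, 93–115.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Li, H. (2026). Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462.

Liu, H., Gao, C., Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Nash, J. (1951). Non-cooperative games. *Ann. Math.* 54, 286–295.

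Pilliat, E., Carpentier, A., Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Statist.* 17, 1240–1315.

Quandt, R. E. (1960). Tests of the hypothesis that a linear regression system obeys two separate regimes. *J. Amer. Statist. Assoc.* 55, 324–330.

Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Siegmund, D. (1988). Confidence sets in change-point problems. *Internat. Statist. Rev.* 56, 31–48.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.
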